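# A One-Third Barrier for Warm-Started Local Search Attacks on Submodular Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial black-box attacks maximize a loss over the vertices of an $\ell_\infty$ ball, first on coarse blocks and then on finer ones. For non-negative submodular losses, the analysis of Moon, An and Song (2019) guarantees one third of the optimum. We show that after a worst-case warm start, no choice of moves improves this guarantee unless the attack learns from points clearly worse than its best one. Say that an attack has *depth* $\gamma$ if it sees only losses of at least $1-\gamma$ times its best loss so far. With polynomially many vertex queries and a worst-case starting set, the optimal approximation ratio at depth $\gamma$ is $1/3+\Theta(\gamma)$, and at depth zero it is exactly $1/3$. The hardness result allows randomization, exponentially many adaptive queries, and free access to all coarse perturbations. Coarse local search itself leads to the bad starting set, from every coarse initialization.

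## 1 Introduction

Moon et al. (2019) cast a black-box $\ell_\infty$ attack as the maximization of a set function $F$. Here $F(S)$ is the loss when the pixels in $S$ are raised by $\epsilon$ and the others are lowered by $\epsilon$. Their attack runs local search on large blocks, checks the complement, splits the blocks, and continues from the set it has found. For non-negative submodular $F$, their Theorem 1 recovers the ratio $1/3$ of Feige et al. (2011).

Unrestricted algorithms reach $1/2$ (Buchbinder et al., 2015), so one might hope to close the gap by improving the later stages of the attack. They could use more block shapes, random squares (Andriushchenko et al., 2020), or long jumps computed from everything seen on the coarse grids.

We show that such changes are not enough in the worst case. What matters is how far below its best value the attack can look. For non-negative submodular losses on $n$ pixels, we prove three results.

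- **A lower bound.** For $0<\gamma\le1/24$, an attack of depth $\gamma$ with a worst-case starting set needs $\exp(\Omega(\gamma^3n))$ vertex queries to exceed the ratio $1/3+4\gamma$ (Theorem 1).
- **A matching algorithm.** From every starting set, depth $\gamma$ and polynomially many queries suffice for the ratio $1/3+\gamma/4000$ with high probability (Theorem 2).
- **A cost of the hierarchy.** On our instances, coarse local search run to convergence and followed by the complement check always produces the bad starting set (Corollary 2).

Some assumption on the start is necessary. Starting from the empty set, repeatedly inserting a random pixel if it raises the loss has depth zero and expected ratio $1/e>1/3$. This is Random Greedy (Buchbinder et al., 2014) with cardinality bound $n$. Solving the coarse problem first therefore strictly lowers the best worst-case guarantee of a hill climber.

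## 2 Related works

**Unconstrained submodular maximization.** Feige et al. (2011) obtained $1/3$ by local search and $2/5$ by local search on a randomly smoothed objective. They also showed that every fixed ratio above $1/2$ requires exponentially many value queries. Simulated annealing gives $0.41$ (Oveis Gharan and Vondrák, 2011), and recursive local search gives $2/5$ (Dobzinski and Mor, 2015). These improvements over $1/3$ evaluate sets that may be far worse than the best set seen.

Our lower bound uses the hidden-set method of Feige et al., developed further by Vondrák (2013). With full value access, no hardness below $1/2$ is possible. Our construction gets down to $1/3$ by hiding the optimum only where values are visible. Our algorithm builds on the smoothing of Feige et al., and its new part is the treatment of invisible values.

**Limits of local search.** We do not claim as new that single flips with a complement check can stall at $1/3$. Khanna et al. (1998) proved locality gaps for Max-2SAT that survive flipping $o(n)$ variables. Doerr and Lengler (2017) studied query lower bounds for elitist algorithms with restricted memory. Our attacks have unrestricted memory and may query at any Hamming distance. The visibility rule is modeled on the acceptance rule of record-to-record travel (Dueck, 1993). We know of no earlier hardness below $1/2$ in this model.

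**Other weak oracles.** Recent work studies optimization from comparisons (Cohen-Addad et al., 2025; arXiv:2612.48037) and from non-adaptive queries (arXiv:2612.43047). Those models allow two poor solutions to be compared, which ours forbids.

## 3 Methods

Let $V$ be the set of $n$ pixels, and write $\Delta(i\mid S)=F(S+i)-F(S)$. Throughout, $F$ is non-negative and submodular: $\Delta(i\mid S)\ge\Delta(i\mid S')$ whenever $S\subseteq S'$ and $i\notin S'$. Let $\mathrm{OPT}=\max_SF(S)$. Hardness for this class also applies to the approximately submodular classes of Moon et al., which contain it.

### 3.1 Problem formulation

**Definition 1.** An attack of *depth* $\gamma\in[0,1]$ receives a starting set $S_0$ and its value. Its *record* is the largest value among $S_0$ and the sets queried so far, and its *incumbent* is a set attaining the record. A query $Q\subseteq V$ returns $F(Q)$ if this value is at least $1-\gamma$ times the record, and returns $\bot$ otherwise. The attack may be adaptive and randomized, and may output any set.

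Depth zero includes every method that proposes arbitrary candidates and learns nothing about a worse candidate except that it was rejected.

**Definition 2.** Let $\alpha(\gamma)$ be the supremum of the ratios that attacks of depth $\gamma$ can guarantee with probability at least $2/3$ and $\mathrm{poly}(n)$ queries, for every $F$ and every $S_0$.

### 3.2 A loss with an uninformative peak

Fix $0<\gamma\le1/24$ and put $\theta=2\gamma$. Partition $V$ into *cells* of a common size $s\ge1/\gamma$. Let $S_0$ be a union of cells, with at least $m$ cells inside it and at least $m$ outside.

Form a hidden set $B$ by choosing one pixel from each cell inside $S_0$. Form $H$ by choosing one pixel from each cell outside. Describe a query $Q$ by

$$a=\frac{|S_0\setminus Q|}{|S_0|},\qquad b=\frac{|B\setminus Q|}{|B|},\qquad c=\frac{|Q\cap H|}{|H|},\qquad d=\frac{|Q\setminus S_0|}{|V\setminus S_0|}.$$

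The attacker knows $a$ and $d$. Call the point *balanced* if $b\le a+\theta/4$ and $c\le d+\theta/4$. Every union of cells has $b=a$ and $c=d$.

Write $x_+=\max\{x,0\}$ and $\bar x=(x-\theta)_+$. Define

$$J(x,y)=(x-\theta)(y-\theta)-(\theta-x)_+(\theta-y)_+,$$

$$G(a,b,c,d)=abc+abd+acd+bcd-abcd.$$

The loss is $F_{B,H}(Q)=\varphi(a,b,c,d)$, where

$$\varphi=4\theta+(1+2\theta)(1-a)(1-d)+2J(b,c)+J(a,c)+J(b,d)-G(\bar a,\bar b,\bar c,\bar d).$$

**Lemma 1.** *The following hold on $[0,1]^4$.*

1. *$\varphi>0$, and $F_{B,H}$ is submodular.*
2. *If $a,b,c,d\le\theta$, then $\varphi=4\theta+(1+2\theta)(1-a)(1-d)$. In particular, $F_{B,H}(S_0)=1+12\gamma$.*
3. *At a balanced point with $\max\{a,d\}>3\theta/4$, we have $\varphi<(1-\gamma)(1+12\gamma)$.*
4. *$F_{B,H}((S_0\setminus B)\cup H)\ge3$.*

*Proof.* See supplementary A.1. ∎

A balanced query therefore either has a value the attacker already knows or is invisible.

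**Theorem 1.** *Fix $\gamma\in(0,1/24]$, the cells and $S_0$ as above. Consider an attack of depth $\gamma$ that starts from $S_0$, receives the exact value of every union of cells for free, and makes at most $q$ further queries. There are $B,H$ such that, on $F_{B,H}$, its output has value at most $(1/3+4\gamma)\mathrm{OPT}$ with probability at least*

$$1-2(q+1)e^{-\gamma^2m/2}.$$

*Proof.* See supplementary A.2. ∎

Taking $s=\lceil1/\gamma\rceil$ and $n=2ms$ makes the exponent $\Omega(\gamma^3n)$.

### 3.3 Local search with limited depth

To match Theorem 1, we add a sparse random set to the working set and ignore values below a threshold. Let $R$ contain each pixel independently with probability $\rho$, and put

$$\Phi(S)=\mathbb E\,\big(F(S\cup R)-\tau\big)_+.$$

Truncation destroys submodularity, so the usual analysis of smoothing does not apply to $\Phi$. Moreover, a single harmful pixel can hide the samples on which that analysis relies. Algorithm 1 detects such pixels and checks a second complement that omits them.

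> **Algorithm 1: Truncated smooth local search**
>
> **Input:** starting set $S_0$ and depth $\gamma>0$. Set $\rho=\gamma/200$.
>
> 1. Repeat $\lceil100n/\rho\rceil$ times: let $S$ be the incumbent, and query $V\setminus S$ and all $n$ single flips of $S$.
> 2. Let $S$ be the incumbent and $M=F(S)$. If $M=0$, return $S$. Set $\tau=(1-\gamma/2)M$ and $\zeta=\rho M/(1000n)$.
> 3. Repeat at most $\lceil4M/\zeta\rceil+1$ times: compute sample means $\hat\Phi$ at $S$ and its single flips, counting $\bot$ as zero. If a flip raises $\hat\Phi$ by more than $3\zeta$, apply it to $S$. Otherwise leave the loop.
> 4. Set $L=\{i\notin S:\hat\Phi(S+i)\ge(\gamma/2-5\rho)M\}$. Query $V\setminus S$ and $L$.
>
> **Output:** the incumbent.

**Theorem 2.** *Let $0<\gamma\le1$ and $0<\beta\le1/2$. For every non-negative submodular $F$ and every $S_0$, Algorithm 1 runs at depth $\gamma$ and makes $O\big(n^4\gamma^{-3}\log\frac{n}{\gamma\beta}\big)$ queries. With probability at least $1-\beta$, its output has value at least $(1/3+\gamma/4000)\mathrm{OPT}$.*

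*Proof.* See supplementary A.3. ∎

Together, the two theorems determine the dependence on depth up to a constant factor.

**Corollary 1.** *For every $\gamma\in[0,1]$,*

$$\frac13+\frac{\gamma}{4000}\le\alpha(\gamma)\le\min\Big\{\frac13+4\gamma,\ \frac12\Big\}.$$

*Proof.* See supplementary A.4. ∎

## 4 Implementation details

**Sampling.** Step 3 computes at most $K=(n+1)(\lceil4M/\zeta\rceil+1)$ means. Each uses $N=\lceil8(M/\zeta)^2\ln(4K/\beta)\rceil$ fresh samples. This gives the query count in Theorem 2.

**Realization by a classifier.** The hard loss is, up to scaling, the cross-entropy of a two-class ReLU network with one hidden layer. The numerators of $a,b,c,d$ are affine functions of the perturbed image. Their doubles are integers in $[0,2n]$ at every vertex and at the clean image. Reading these as four digits in base $2n+1$ gives one affine function that takes at most $(2n+1)^4$ values there and determines $\varphi$.

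Piecewise linear interpolation with $O(n^4)$ units can therefore set the logit difference to $\ln(2^{\varphi/2}-1)$ at these points. The cross-entropy is then $(\ln2)\varphi/2$, and the wrong class has the larger logit exactly when $\varphi>2$. By Lemma 1, the clean image is classified correctly and an adversarial vertex exists. With the probability given in Theorem 1, the attack's output is balanced (see A.2), so it has $\varphi\le3/2$ and is not adversarial. This conclusion concerns vertex queries only.

## 5 Consequences for hierarchical attacks

The starting set in Theorem 1 need not be handed to the attack. A coarse stage finds it.

**Corollary 2.** *Let $V$ be divided into at least two blocks, each a union of at least $m$ cells. Use one block as $S_0$ in Section 3.2.*

1. *Start block local search from any union of blocks, run it to convergence with any rule for choosing improving flips, and check the complement. The result is $S_0$. Theorem 1 therefore applies to every continuation of depth $\gamma$.*
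2. *Suppose the blocks are squares of side $k=2^j\ge32$. There is a positive submodular loss on which Algorithm 5 of Moon et al., as given in their pseudocode without mini-batches, has ratio at most $1/3+4/k$ for every $\mathrm{MAXITER}\ge1$.*

*Proof.* See supplementary A.4. ∎

## 6 Conclusion

For non-negative submodular losses and worst-case warm starts, one third is the limit of polynomial-query hill climbing on the vertices, whatever moves are allowed. To gain a small constant $\eta$, it is necessary and sufficient to see losses a $\Theta(\eta)$ fraction below the record. These are worst-case results, and they make no claim about trained networks. The exact function $\alpha(\gamma)$ remains open.

## A Proofs

### A.1 Proof of Lemma 1

We first bound $\varphi$ by a simpler expression. The identity

$$J(x,y)=\bar x\bar y-(\theta-x)_+\bar y-\bar x(\theta-y)_+$$

has at most one nonzero negative term, so $\bar x\bar y-\theta<J(x,y)\le\bar x\bar y$. Put $\pi=(1-a)(1-d)$ and

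$$\begin{aligned}P&=2\bar b\bar c+\bar a\bar c+\bar b\bar d-G(\bar a,\bar b,\bar c,\bar d)\\&=\bar b\bar c\big(1+(1-\bar a)(1-\bar d)\big)+\bar a\bar c(1-\bar d)+\bar b\bar d(1-\bar a)\ \ge0.\end{aligned}$$

Then

$$(1+2\theta)\pi+P<\varphi\le4\theta+(1+2\theta)\pi+P.\tag{1}$$

**Part 1.** Positivity follows from (1).

The function $J$ is concave in each argument. The polynomial $G$ is multilinear and non-decreasing on $[0,1]^4$, so $G(\bar a,\bar b,\bar c,\bar d)$ is convex in each of $a,b,c,d$. Hence $\varphi$ is concave in each variable.

Cut each axis at $\theta$. The function $\varphi$ is continuous, and it is multilinear on each of the sixteen resulting boxes. Inside these boxes:

- The mixed derivative of $J$ is $0$ if both arguments are below $\theta$, and $1$ otherwise.
- A mixed derivative of $G(\bar a,\bar b,\bar c,\bar d)$ is $0$ unless both variables exceed $\theta$. In that case it is $\bar x+\bar y-\bar x\bar y\in[0,1]$, where $x,y$ are the other two variables.

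It follows that

$$\varphi_{ab},\ \varphi_{cd}\le0,\qquad\varphi_{ac},\ \varphi_{ad},\ \varphi_{bc},\ \varphi_{bd}\ge0.$$

Integrating over rectangles gives the same signs for mixed differences.

In the coordinates $(-a,-b,c,d)$, every second difference along two positive coordinate directions, equal or distinct, is therefore non-positive. By telescoping, the same holds along any two non-negative vectors. Inserting a pixel adds a fixed non-negative vector in these coordinates, so $F_{B,H}$ is submodular.

**Part 2.** All the $J$ and $G$ terms vanish on $[0,\theta]^4$.

**Part 3.** Let $\nu=1-3\theta/4$. Balance gives $\bar a,\bar b\le(a-3\theta/4)_+\le\nu a$, and similarly $\bar c,\bar d\le\nu d$. Thus

$$P\le\nu^2ad\,(2-\bar a)(2-\bar d).$$

We have $2-\bar a\le(1+\theta)(2-a)$, the same bound for $d$, and $\nu(1+\theta)\le1+\theta/4$. Also,

$$a(2-a)\,d(2-d)=(1-\pi)^2-(a-d)^2.$$

By (1), we get $\varphi\le4\theta+h(\pi)$, where

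$$h(\pi)=(1+2\theta)\pi+(1+\theta/4)^2(1-\pi)^2.$$

The hypothesis gives $0\le\pi\le\nu$. The function $h$ is convex, and since $\theta\le1/12$,

$$h(0)=(1+\theta/4)^2<1+\tfrac54\theta,$$

$$h(\nu)=1+\tfrac54\theta-\tfrac32\theta^2+\tfrac9{16}(1+\theta/4)^2\theta^2<1+\tfrac54\theta.$$

Hence $\varphi<1+6\theta-3\theta/4$. This is at most $(1-\gamma)(1+6\theta)$, because $\gamma(1+6\theta)\le3\gamma/2=3\theta/4$.

**Part 4.** At this set, $b=c=1$ and $a=d=1/s\le\theta/2$. The $G$ term vanishes, so

$$\varphi\ge4\theta+(1+2\theta)(1-2a)+2(1-\theta)^2-2(\theta-a)(1-\theta)=3+4\theta^2-6\theta a\ge3.\qquad∎$$

### A.2 Proof of Theorem 1

Strengthen the oracle so that it reveals every value of at least $(1-\gamma)F(S_0)$. The attack can simulate the oracle of Definition 1 from this one.

Choose the hidden pixel in each cell uniformly and independently. The free values are $\varphi(a,a,d,d)$, which do not depend on these choices. For a fixed query, $b$ and $c$ are averages of at least $m$ independent indicators, with means $a$ and $d$. By Hoeffding's inequality, the query is unbalanced with probability at most

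$$2e^{-2m(\theta/4)^2}=2e^{-\gamma^2m/2}.$$

Define a reference oracle that does not use $B$ or $H$. If $\max\{a,d\}>3\theta/4$, it returns $\bot$. Otherwise it computes $4\theta+(1+2\theta)(1-a)(1-d)$ and applies the visibility threshold. By parts 2 and 3 of Lemma 1, it agrees with the strengthened oracle on every balanced query.

Fix the attack's random bits and run it against the reference oracle. Its queries and output are at most $q+1$ sets that do not depend on $B,H$. All of them are balanced with probability at least $1-2(q+1)e^{-\gamma^2m/2}$. On this event, induction on the queries shows that the real run is identical.

A balanced output has value at most $1+12\gamma$, while $\mathrm{OPT}\ge3$. Averaging over the random bits and then fixing a suitable pair $B,H$ proves the theorem. ∎

### A.3 Proof of Theorem 2

We begin with two standard facts, both underlying the analysis of Feige et al. (2011). Let $C$ be an optimal set.

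**Lemma 2.** *Let $X$ and $W$ be disjoint, and order $W$. For $Z\subseteq W$,*

$$F(X\cup Z)\ge F(X)+\sum_{i\in Z}\Delta(i\mid X\cup W_{<i}).$$

*If a random $Z\subseteq W$ contains each element with probability $\rho$, then $\mathbb EF(X\cup Z)\ge(1-\rho)F(X)+\rho F(X\cup W)$.*

*Proof.* Insert the elements of $Z$ in order and apply submodularity. Taking expectations makes the sum telescope. ∎

**Lemma 3.** *Every set $S$ satisfies*

$$F(S\cap C)+F(S\cup C)+F(V\setminus S)\ge\mathrm{OPT}.\tag{2}$$

*After $T$ repetitions of step 1, which needs only depth zero, the record $M$ satisfies $\mathrm{OPT}\le(3+n/T)M$.*

*Proof.* Submodularity and non-negativity give $F(S\cup C)+F(V\setminus S)\ge F(C\setminus S)$ and $F(C\setminus S)+F(S\cap C)\ge F(C)$. These imply (2).

Some repetition raises the record by at most $M/T$. For its set $S$, each flip gains at most $M/T$. Hence $F(S\cap C)+F(S\cup C)\le2M+nM/T$. Since $F(V\setminus S)\le M$, the claim follows from (2). ∎

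We now turn to the theorem. If $M=0$, then $\mathrm{OPT}=0$. Otherwise scale $F$ so that $M=1$, and put

$$\mu=(1/3+\rho/20)\,\mathrm{OPT}=(1/3+\gamma/4000)\,\mathrm{OPT}.$$

Lemma 3 and $\rho\le1/200$ give

$$\mathrm{OPT}\le3+\rho/100,\qquad\mu\le1+\rho/5\le1.001.$$

**Step 1: sampling.** Let $v(X)=\Pr[F(X\cup R)>\tau]$, and let $\hat v(X)$ be the corresponding frequency among the samples used for $\hat\Phi(X)$. Consider an ideal run with the same random bits in which all values are revealed. The summands lie in $[0,4]$. By Hoeffding's inequality and the choice of $N$, with probability at least $1-\beta$ every $\hat\Phi$ and $\hat v$ in this run is within $\zeta$ of its mean. Fix such an outcome.

Suppose, for a contradiction, that the real run never queries a set of value above $\mu$ and that $F(S_0)\le\mu$. Then $1\le\mu$, which gives $\mathrm{OPT}\ge2.99$. Since $(1-\gamma)\mu\le\tau$, every answer $\bot$ is correctly counted as zero. The real and ideal runs therefore coincide.

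By Lemma 2, the loop starts with $\Phi\ge1-\rho-\tau=\gamma/2-\rho$. Each move raises $\Phi$ by more than $\zeta$, and $\Phi<4$, so the loop ends through its exit test. Its final set $S$ satisfies

$$\Phi(S)\ge\gamma/2-\rho,\qquad\Phi(S')-\Phi(S)\le5\zeta\quad\text{for every single flip }S'.\tag{3}$$

All sampled values are at most $\mu$, so $\hat\Phi\le(\mu-\tau)\hat v$. For $X=S$, and for $X=S+i$ with $i\in L$, it follows that

$$v(X)\ge\frac{\gamma/2-5\rho}{\gamma/2+\rho/5}-\zeta=\frac{95}{100.2}-\zeta\ge1-\delta,\qquad\text{where }\delta=\frac1{16}.\tag{4}$$

**Step 2: local optimality.** From now on $S$ and $L$ are fixed. Write

$$A=S\cap C,\qquad B=S\setminus C,\qquad H=C\setminus S,\qquad D=V\setminus(S\cup C),$$

and put $x=F(A)$, $y=F(S\cup C)$ and $v=v(S)$.

Let $R$ now be a fresh $\rho$-sample of $V\setminus S$, with parts $R_H$ and $R_D$. Put $Y=S\cup R$ and $w=\mathbf 1[F(Y)>\tau]$. Then $\mathbb Ew=v$, and $\mathbb E[w\mid i\in R]=v(S+i)$ for $i\notin S$. Moreover,

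$$\mathbb E[wF(Y)]=\Phi(S)+\tau v\le(\mu-\tau)(v+\zeta)+\zeta+\tau v\le\mu v+2\zeta.$$

Convexity gives $(z-\tau)_+-(F(Y)-\tau)_+\ge w\,(z-F(Y))$ for every $z$. Apply this to single flips and sum using submodularity:

$$\sum_{i\in B}\big(\Phi(S-i)-\Phi(S)\big)\ge(1-\rho)\,\mathbb E\big[w\,(F(A\cup R)-F(Y))\big],$$

$$\sum_{i\in H}\big(\Phi(S+i)-\Phi(S)\big)\ge\mathbb E\big[w\,(F(Y\cup C)-F(Y))\big].$$

The factor $1-\rho$ is the probability that the noise in $\Phi$ does not restore the deleted pixel. Since $5\zeta n/(1-\rho)+2\zeta\le\rho/100$, inequality (3) yields

$$\mathbb E[wF(A\cup R)]\le\mu v+\rho/100,\qquad\mathbb E[wF(Y\cup C)]\le\mu v+\rho/100.\tag{5}$$

**Step 3: lower bounds valid for any visibility event.** Order $H$ arbitrarily. Order $D$ so that $D'=D\cap L$ comes first. Define

$$r_i=\Delta(i\mid A\cup H_{<i})\quad(i\in H),\qquad g_i=-\Delta(i\mid C\cup D_{<i})\quad(i\in D).$$

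Both are non-negative, by submodularity and the optimality of $C$. Writing $r(\cdot)$ and $g(\cdot)$ for sums, we have

$$r(H)=\mathrm{OPT}-x,\qquad g(D)=F(C)-F(C\cup D)\le y-F(V)\le y.$$

Lemma 2 gives $F(A\cup R)\ge x-g(R_D)$.

Likewise, the marginals $\Delta(i\mid S\cup C\cup D_{<i})$ for $i\in D$ are non-positive and sum to at least $-y$. Apply Lemma 2 to them as well. Using $0\le w\le1$, we obtain

$$\mathbb E[wF(A\cup R)]\ge vx-\rho y,\qquad\mathbb E[wF(Y\cup C)]\ge vy-\rho y.\tag{6}$$

Combining (4), (5) and (6) gives first $y\le1.01$ and then $x\le1.01$.

The next two steps prove

$$v\,(x+y-2\mu)\le-\rho/2.\tag{7}$$

**Step 4: the case $H\not\subseteq L$.** For $i\in H\setminus L$, the definition of $L$ and (3) give

$$\Phi(S+i)-\Phi(S)\le-4\rho+\zeta\le-3\rho.$$

The second bound in (5) therefore improves by $3\rho$. Adding the two bounds and using (6),

$$v\,(x+y-2\mu)\le2\rho y+\rho/50-3\rho\le-\rho/2.$$

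**Step 5: the case $H\subseteq L$.** Here $L=H\cup D'$, and we strengthen the first bound in (6). For $Z\subseteq H$ and $i\in D'$, define

$$u_i(Z)=\Delta(i\mid A\cup Z\cup D_{<i})+g_i,\qquad U(Z)=\sum_{i\in D'}u_i(Z),$$

$$\sigma(Z)=F(A\cup Z)-x-r(Z).$$

Submodularity gives $0\le u_i(Z)\le u_i(\emptyset)$. Lemma 2 and $r\ge0$ give $0\le\sigma(Z)\le\mathrm{OPT}-x$.

Apply Lemma 2 with $X=A\cup R_H$ and $W=D$, bounding the marginals of $i\in D\setminus D'$ below by $-g_i$. This gives

$$F(A\cup R)\ge x+r(R_H)+\sigma(R_H)-g(R_D)+\sum_{i\in R\cap D'}u_i(R_H).\tag{8}$$

By (4), the three gain terms in (8) satisfy

$$\begin{aligned}\mathbb E[w\,r(R_H)]&\ge\rho(1-\delta)(\mathrm{OPT}-x),\\ \mathbb E[w\,\sigma(R_H)]&\ge\rho\,\mathbb E[w\,\sigma(R_H)]\ge\rho\,\mathbb E\sigma(R_H)-\rho\delta(\mathrm{OPT}-x),\\ \mathbb E\Big[w\sum_{i\in R\cap D'}u_i(R_H)\Big]&\ge\rho\,\mathbb EU(R_H)-\rho\delta\,U(\emptyset).\end{aligned}\tag{9}$$

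For the last line, the sum without $w$ has mean $\rho\,\mathbb EU(R_H)$, because $R_D$ and $R_H$ are independent. Multiplying by $w$ removes at most $u_i(\emptyset)\Pr[i\in R,\,w=0]\le\rho\delta\,u_i(\emptyset)$ from the term for $i$.

It remains to bound $U$. Telescoping gives

$$U(Z)=F(A\cup Z\cup D')-F(A\cup Z)+g(D'),\qquad F(C\cup D')+g(D')=\mathrm{OPT}.$$

Lemma 2 with $X=A\cup D'$ and $W=H$ then yields

$$\begin{aligned}\mathbb E[U(R_H)+\sigma(R_H)]&=\mathbb EF(A\cup D'\cup R_H)-x-\rho(\mathrm{OPT}-x)+g(D')\\&\ge(1-\rho)\,U(\emptyset).\end{aligned}\tag{10}$$

The algorithm queried $L$, so $F(L)\le\mu$. Submodularity and non-negativity give $F(A\cup D')+F(L)\ge F(C\cup D')$. Hence

$$U(\emptyset)\ge\mathrm{OPT}-\mu-x\ge0.97.$$

We also have $\mathrm{OPT}-x\ge1.98$ and $\rho\le\delta$. Substituting (9) and (10) into (8),

$$\begin{aligned}\mathbb E[wF(A\cup R)]&\ge vx-\rho y+\rho(1-2\delta)\big(\mathrm{OPT}-x+U(\emptyset)\big)\\&\ge vx-\rho y+2.58\rho.\end{aligned}$$

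Together with (5) and the second bound in (6), this gives

$$v\,(x+y-2\mu)\le(2.02+0.02-2.58)\rho\le-\rho/2.$$

**Step 6: the contradiction.** Since $0<v\le1$, inequality (7) implies $x+y\le2\mu-\rho/2$. The algorithm also queried $V\setminus S$, so (2) gives

$$\mathrm{OPT}\le3\mu-\frac\rho2=\mathrm{OPT}+\rho\Big(\frac{3\,\mathrm{OPT}}{20}-\frac12\Big)<\mathrm{OPT},$$

because $\mathrm{OPT}<10/3$. Thus the final record exceeds $\mu$. ∎

### A.4 Proofs of the corollaries

**Corollary 1.** For $\gamma>0$, the left inequality is Theorem 2. For $\gamma=0$, use Lemma 3 with $T=n^2$.

Theorem 1 with $n=2m\lceil1/\gamma\rceil$ and $m\to\infty$ gives $\alpha(\gamma)\le1/3+4\gamma$ for $0<\gamma\le1/24$. Since $\alpha$ is non-decreasing, this also gives $\alpha(0)\le1/3$.

Finally, Feige et al. (2011) show that no polynomial-query algorithm with full value access has an expected ratio that exceeds $1/2$ by a constant. With full access, success probability $2/3$ can be amplified by repetition. Hence $\alpha(\gamma)\le1/2$, which covers $\gamma>1/24$. ∎

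**Corollary 2, part 1.** A union of blocks has $b=a\in\{0,1\}$ and $c=d$. When $a=0$, its value is

$$4\theta+(1+2\theta)(1-d)-4\theta\bar d,$$

which is strictly decreasing in $d$. When $a=1$, put $t=1-\theta$. The value is

$$4\theta+4t(d-\theta)-2t^2\bar d-(2t-t^2)\bar d^{\,2}.$$

Its derivative in $d$ is $4t$ below $\theta$ and $(4t-2t^2)(1-\bar d)$ above $\theta$. Both are positive.

The only possible block local optima are therefore $S_0$ and $V\setminus S_0$. By Lemma 1, $S_0$ is the unique best union of cells, so the complement check selects it. All queries of this stage are unions of cells, whose values are free in Theorem 1.

**Corollary 2, part 2.** Take $\gamma=1/k$ and square cells of side $2^{\lceil j/2\rceil}$. Then $s\ge k$, and each block contains $m\ge k/2=1/\theta$ cells.

The algorithm starts from $\emptyset$. Its first greedy insertion selects the block $S_0$, because this is the unique best union of cells. Taking the complement, or flipping a block at least as large as a cell, gives another union of cells and strictly lowers the loss.

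Flipping a smaller block gives $a,b,c,d\le1/m\le\theta$ and $a+d>0$. By part 2 of Lemma 1, this also strictly lowers the loss. The working set thus remains $S_0$ at every resolution, and its ratio is at most $(1+12\gamma)/3=1/3+4/k$. ∎
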